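# A short proof of the accuracy theorem for structural adaptation in partially linear models

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 62G08, 62J02.

*Key words and phrases.* Structural adaptation, partially linear model, local least squares, data-driven bandwidth.

## Abstract

Samarov, Spokoiny and Vial introduced an iterative method for finding the nonlinear regressors of a partially linear model. Their main theorem states that the rescaled error of the final estimator is a Gaussian vector of order $n^{-1/2}$ plus a remainder of order $(n^{-1}\log n)^{2/3}$. This note gives a short, self-contained proof with the same rates and the same probability bound. One least squares inequality controls both bias and variance, and Jensen's inequality handles the randomness of the bandwidth. The error bound at each step is explicit, so there is no recursion to solve. The remainder bound turns out not to depend on the supremum of the basis functions.

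## 1 Introduction

The subject of this note is the regression model

$$Y_i=f(X_i)+\varepsilon_i,\quad i=1,\dots,n,\qquad f(\boldsymbol x)=\theta^\top \boldsymbol x_1+G(\boldsymbol x_2). \tag{1.1}$$

Here $\boldsymbol x_2$ consists of the coordinates of $\boldsymbol x\in\mathbb R^d$ indexed by an unknown set $\mathcal J$ of size $M$, and $\boldsymbol x_1$ consists of the others. Samarov, Spokoiny and Vial (2003), SSV below, analyse this model by repeated local linear smoothing, each fit supplying the bandwidths for the next. Their Theorem 3.1 describes the last fit. Their results on identifying $\mathcal J$ and estimating $\theta$ rest on it.

The method comes from Hristache, Juditsky and Spokoiny (2001), HJS below, and Hristache, Juditsky, Polzehl and Spokoiny (2001). Dalalyan, Juditsky and Spokoiny (2007) developed it further for multi-index models. The main difficulty is that every step uses the same data, so the bandwidth depends on the noise being smoothed. A related scheme of Zhu, Davis, Drusvyatskiy and Fazel (2025) draws a new sample at each step and so does not face this difficulty. I know of no proof of the SSV theorem other than the authors' own.

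That proof estimates the individual coefficients of the smoother and their derivatives. It imports two Gaussian inequalities from HJS. It then follows a coupled nonlinear recursion for the estimation error and $d$ bandwidth errors, again referring to HJS for part of the analysis. The proof below changes each of these stages.

1. No individual coefficient is estimated. A least squares fit is a projection, and this gives the bias and the variance together. The derivative in the bandwidth is read off the normal equations.
2. The only distributional fact used is $\boldsymbol E e^{\gamma^2/4}=\sqrt2$ for a standard normal $\gamma$. Uniformity in the bandwidth follows by averaging, without nets or chaining.
3. There is no recursion. Every admissible bandwidth at step $k$ gives the same explicit error bound. The precise distance from the ideal bandwidth matters only at the last step.

The comparison with an ideal bandwidth and the induction over steps are taken from HJS and SSV. The projection inequality is equivalent to the Cauchy–Schwarz step that SSV use for the bias. The variance factor $C_VC_K$ obtained from it also appears in Dalalyan, Juditsky and Spokoiny (2007). The averaging argument adapts the classical proof of Morrey's inequality, with an exponential integral in the manner of Garsia, Rodemich and Rumsey (1970). The counting argument for the first step is the covering device of Devroye and Wagner (1980) and Spiegelman and Sacks (1980).

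Section 2 recalls the procedure and Section 3 states the theorem. Section 4 draws two consequences, and Section 5 concludes. All proofs are in the Appendix.

## 2 Structure adaptive procedure

### 2.1 Preliminaries

The design is deterministic. Write $X_{ij}=X_j-X_i$. For a bandwidth $\boldsymbol b=\operatorname{diag}(b_1,\dots,b_d)$, the local linear estimator is

$$\big(\widehat f(X_i),\widehat{\nabla f}(X_i)\big)=\operatorname*{argmin}_{a\in\mathbb R,\ c\in\mathbb R^d}\ \sum_{j=1}^n\big(Y_j-a-c^\top X_{ij}\big)^2K\big(|\boldsymbol b^{-1}X_{ij}|^2\big). \tag{2.1}$$

For each coordinate $m$, fix functions $\psi_{1m},\dots,\psi_{Lm}$ such that

$$\sum_i\psi_{lm}(X_{i,m})=0,\qquad \frac1n\sum_i\psi_{lm}(X_{i,m})\psi_{l'm}(X_{i,m})=\delta_{ll'} .$$

The target $\beta_m^*\in\mathbb R^L$ and its estimator $\widehat\beta_m$ have entries

$$\beta^*_{lm}=\frac1n\sum_i\nabla f_m(X_i)\psi_{lm}(X_{i,m}),\qquad \widehat\beta_{lm}=\frac1n\sum_i\widehat{\nabla f}_m(X_i)\psi_{lm}(X_{i,m}), \tag{2.2}$$

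where $\nabla f_m=\partial f/\partial x_m$. The number $v_m^*=|\beta_m^*|^2$ measures nonlinearity in $x_m$, and it vanishes for $m\notin\mathcal J$. Put $\bar v=\max_m v_m^*$.

### 2.2 Iterative procedure

Let $h_k=h_1a_h^{k-1}$ and $\rho_k=a_\rho^{k-1}$, where $0<a_\rho<1<a_h$. Let $k_n$ be the last $k$ with $\rho_k\ge\rho_{\min}$. Starting from $\widehat v^{(0)}_m=0$, do the following for $k=1,\dots,k_n$.

1. Take the bandwidths $b_m^{(k)}=h_k\big(1+\rho_k^{-2}\widehat v_m^{(k-1)}\big)^{-1/2}$.
2. Compute $\widehat\beta^{(k)}_m$ from (2.1) and (2.2).
3. Put $\widehat v_m^{(k)}=\min\{|\widehat\beta_m^{(k)}|^2,T\}$.

SSV describe the algorithm with the cap $T=1$ and analyse it without a cap, that is, with $T=\infty$. Both choices are allowed here. From now on $\widehat\beta_m$ and $\widehat v_m$ denote the output of step $k_n$.

## 3 Accuracy of estimation

### 3.1 Assumptions

Throughout, $s=(\sigma^2n^{-1}L\log n)^{1/2}$ and $z_n^2=1+2\log(nd)+2\log\log(nd)$, with $n\ge3$.

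**Assumption 1. (Kernel)** $K$ is nonincreasing and $C^1$ on $[0,\infty)$, equals $1$ at $0$, and vanishes on $[1,\infty)$.

**Assumption 2. (Errors)** The $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables.

**Assumption 3. (Parameters)** $\rho_{\min}=s^{2/3}$, $h_1=C_0n^{-1/(4\vee d)}$ with a constant $C_0\ge1$, and $h_{k_n}\ge1$. The numbers $a_h$, $1/a_\rho$ and $h_{k_n}$ may vary with $n$ but are bounded by a constant $H$. The cap satisfies $T\ge\bar v$.

**Assumption 4. (Link function)** $G(\boldsymbol x_2)=g(\mathcal R^*\boldsymbol x_2)$, where $\mathcal R^*=\operatorname{diag}(\sqrt{v^*_m},\,m\in\mathcal J)$ and

$$|g(v)-g(u)-(v-u)^\top\nabla g(u)|\le C_g|v-u|^2,\qquad u,v\in\mathbb R^M .$$

Set $P_{\rho,m}=(1+\rho^{-2}v^*_m)^{-1/2}$. This factor is nondecreasing in $\rho$, and

$$P_{\rho,m}\sqrt{v_m^*}\le\rho. \tag{3.1}$$

The *ideal bandwidth* $\boldsymbol b^*$ at step $k$ has entries $b_m^*=h_kP_{\rho_k,m}$. Any other bandwidth is described by the vector $U$ with $U_m=(b_m^*/b_m)^2$, so that $U=\mathbf 1$ is the ideal one. Let $Q(r)=[1-r,1+r]^d$. Suppressing the index $k$, define

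$$Z_{ij}=(\boldsymbol b^*)^{-1}X_{ij},\qquad \bar Z_{ij}=\binom1{Z_{ij}},\qquad K_{ij}(U)=K\Big(\sum_mU_mZ_{ij,m}^2\Big),$$

$$N_i(U)=\sum_jK_{ij}(U),\qquad \mathcal V_i(U)=\sum_jK_{ij}(U)\,\bar Z_{ij}\bar Z_{ij}^\top .$$

Define $K'_{ij}(U)$ like $K_{ij}(U)$, with $K'$ in place of $K$. Below, $\|\cdot\|$ is the operator norm.

**Assumption 5. (Design)** There is an $\alpha\in(0,1/2)$ such that, for all $k\le k_n$, $U\in Q(\alpha)$ and $i,j\le n$, the matrix $\mathcal V_i$ is invertible and

$$N_i\|\mathcal V_i^{-1}\|\le C_V,\qquad \sum_i\frac{K_{ij}}{N_i}\le C_K,\qquad \sum_i\frac{|K'_{ij}|}{N_i}\le C_{K'},\qquad \sum_j\frac{|K'_{ij}|}{N_i}\le C_{K'} .$$

Since $N_i$ is a diagonal entry of $\mathcal V_i$, necessarily $C_V\ge1$.

### 3.2 The first step estimator

A rough bound is enough to start the iteration.

**Proposition 3.1.** *Under Assumptions 1–5 there is a constant $C_*=C_*(d,K,C_g,C_V,\bar v)$ such that, with probability at least $1-1/n$,*

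$$\max_m P_{\rho_1,m}\big|\widehat\beta^{(1)}_m-\beta^*_m\big|\le C_*(h_1+s/h_1).$$

The first bandwidth is isotropic, and its vector $U$ need not lie in $Q(\alpha)$. SSV tacitly apply the design bounds to it as well. Section 6.3 shows that Assumption 5 suffices as stated.

### 3.3 The quality of the final estimators

**Theorem 3.1** (SSV, Theorem 3.1). *Suppose that Assumptions 1–5 hold and that $n$ is large enough for*

$$h_1+s/h_1\le c_0, \tag{3.2}$$

*where $c_0>0$ depends only on $d,K,\bar v,\alpha,H,C_g,C_V,C_K,C_{K'}$. Write $\rho=\rho_{k_n}$, $\tau_m=P_{\rho,m}\sqrt{v_m^*}$ and*

$$\omega_n=C\big(\sigma^2n^{-1}L\log n\big)^{2/3},\qquad \delta_n=\sqrt{2C_V^2C_K\sigma^2n^{-1}Lz_n^2}+\omega_n,$$

*with a suitable $C=C(d,H,C_g,C_V,C_K,C_{K'})$.*

*There are centred Gaussian vectors $\xi_m^*\in\mathbb R^L$ with $\boldsymbol E|\xi^*_{lm}|^2\le\sigma^2C_VC_K\le2\sigma^2C_V^2C_K$. They are linear in $\varepsilon$, with nonrandom coefficients determined by the last ideal bandwidth, the design, the $\psi_{lm}$ and $K$. On an event $A$ with $\boldsymbol P(A)\ge1-3k_n/n$, the procedure is well defined and, for every $m$,*

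$$\big|P_{\rho,m}(\widehat\beta_m-\beta_m^*)-n^{-1/2}\xi^*_m\big|\le\omega_n, \tag{3.3}$$

$$P_{\rho,m}|\widehat\beta_m-\beta^*_m|\le\delta_n, \tag{3.4}$$

$$P^2_{\rho,m}|\widehat v_m-v_m^*|\le\delta_n^2+2\delta_n\tau_m. \tag{3.5}$$

*In particular, on $A$ and for $m\notin\mathcal J$,*

$$|\widehat\beta_m-n^{-1/2}\xi_m^*|\le\omega_n,\qquad|\widehat\beta_m|\le\delta_n,\qquad\big||\widehat\beta_m|^2-n^{-1}|\xi_m^*|^2\big|\le\omega_n^2+2\omega_n\delta_n. \tag{3.6}$$

**Remark 3.1. (Comparison with the original statement)** Four conventions of SSV are made explicit here.

- The procedure is the unweighted one with memory parameter $\eta=0$. This is the case proved in their Appendix.
- The sample size is large, as in their Lemmas 7.5 and 7.6. Condition (3.2) eventually holds for fixed $\sigma$ and $L$, and more generally when $\sigma^2L\log n=o(\sqrt n)$.
- The tuning constants are bounded. Their Section 2.3 prescribes a final $h$ of order one, and the constant in their Lemma 7.5 absorbs it together with $a_h$ and $a_\rho$.
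- The cap does not cut off the true values. This is no restriction when $T=\infty$. When $T=1$, inequality (3.5) fails for large $n$ if $v_m^*$ is a fixed number above $1$, because it would force $\widehat v_m\to v_m^*$.

**Remark 3.2.** The constant $C$ does not depend on $\max|\psi_{lm}(X_{i,m})|$, which enters the constant of SSV. Their conditions $a_h^da_\rho^M\ge1$ and $M\le3$ are not used in the proof. These serve to make Assumption 5 realistic when $h_{k_n}$ is bounded.

## 4 Inference in a partially linear model

Both corollaries assume the hypotheses of Theorem 3.1. They contain Theorems 4.1 and 4.4 of SSV, respectively.

**Corollary 4.1. (Separation)** *Let $u=\delta_n/\rho<1$ and $\lambda\ge1$. Suppose that $\sqrt{v_m^*}>(1+\lambda)\delta_n/(1-u)$ for all $m\in\mathcal J$. Then, on $A$, $\widehat v_m>\lambda^2\delta_n^2$ for $m\in\mathcal J$ and $\widehat v_m\le\delta_n^2$ for $m\notin\mathcal J$. Thus the $M$ largest $\widehat v_m$ identify $\mathcal J$.*

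**Corollary 4.2. (Slopes)** *Let $\widehat\theta_m=n^{-1}\sum_i\widehat{\nabla f}_m(X_i)$, computed at the last step. There are centred Gaussian variables $\gamma_m^*$, linear in $\varepsilon$ in the same sense as $\xi^*_m$ and of variance at most $\sigma^2C_VC_K$, with the following property. The event $A$ can be chosen so that, on $A$,*

$$\max_{m\notin\mathcal J}\big|\widehat\theta_m-\theta_m-n^{-1/2}\gamma_m^*\big|\le\omega_n .$$

## 5 Conclusion and outlook

The proof gives the iterations two separate roles. The early steps only have to keep the bandwidth inside $Q(\alpha)$. The last step but one, started anywhere in that cube, produces a bandwidth with relative error $O(s^{1/3})$. This perturbs the final noise term, which has size $O(s)$, by $O(s^{4/3})$. The bias has the same order, and this is the remainder in (3.3).

The variants with memory or weights, the variance estimator and the resampling tests of SSV are not treated here.

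## 6 Appendix

The constants $C_1$ and $C_2$ below depend only on $d,C_g,C_V,C_K,C_{K'}$.

### 6.1 One-step improvement

Fix a step $k$. In Sections 6.1 and 6.2, write $h=h_k$ and $\rho=\rho_k$. Let $\widehat\beta_m(U)$ be the estimator (2.2) for the bandwidth described by a nonrandom $U$. It is linear in $Y$, so

$$P_{\rho,m}\big(\widehat\beta_m(U)-\beta_m^*\big)=B_m(U)+\zeta_m(U),$$

where $B_m(U)$ is nonrandom and $\zeta_m(U)$ is linear in $\varepsilon$.

**Proposition 6.1.** *Let $0<r\le\alpha$. With probability at least $1-2/n$, for all $m$ and all $U\in Q(r)$,*

$$|\zeta_m(\mathbf 1)|\le h^{-1}\sqrt{2C_VC_K\sigma^2n^{-1}Lz_n^2}, \tag{6.1}$$

$$\big|P_{\rho,m}\big(\widehat\beta_m(U)-\beta_m^*\big)-\zeta_m(\mathbf 1)\big|\le C_1\big(h\rho^2+rs/h\big), \tag{6.2}$$

$$P_{\rho,m}\big|\widehat\beta_m(U)-\beta_m^*\big|\le C_2\big(h\rho^2+s/h\big). \tag{6.3}$$

### 6.2 Proof of Proposition 6.1

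The proof uses one lemma on least squares and one on Gaussian vectors. Write $\partial_p=\partial/\partial U_p$.

**Lemma 6.1.** *(i) Let $U\in(0,\infty)^d$ be such that every $\mathcal V_i(U)$ is invertible, and suppose that $\sum_i\|\mathcal V_i^{-1}\|K_{ij}\le\Lambda$ for every $j$. Then*

$$|B_m(U)|\le\frac{C_g\sqrt\Lambda\,h\rho^2}{\min_pU_p},\qquad \boldsymbol E\,\zeta_{lm}(U)^2\le\frac{\sigma^2\Lambda}{nh^2}.$$

*(ii) On $Q(\alpha)$ one can take $\Lambda=C_VC_K$. There $\zeta_{lm}$ is $C^1$ in $U$, and*

$$\boldsymbol E\big(\partial_p\zeta_{lm}(U)\big)^2\le\frac{\sigma^2\Lambda_1}{nh^2},\qquad\text{where }\sqrt{\Lambda_1}=4C_VC_{K'}\big(1+2\sqrt{C_VC_K}\big).$$

*Proof.* For $y\in\mathbb R^n$, let $S_iy=\mathcal V_i^{-1}\sum_jK_{ij}\bar Z_{ij}y_j$ be the vector of weighted least squares coefficients at $X_i$, with coordinates numbered $0,\dots,d$. The fitted values are an orthogonal projection of $y$ for the weights $K_{ij}$. Hence $(S_iy)^\top\mathcal V_i(S_iy)\le\sum_jK_{ij}y_j^2$, and so

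$$|S_iy|^2\le\|\mathcal V_i^{-1}\|\sum_jK_{ij}y_j^2. \tag{6.4}$$

For $a_1,\dots,a_n\in\mathbb R^{d+1}$, let $\Psi_m[a_i]\in\mathbb R^L$ have entries $(nh)^{-1}\sum_i\psi_{lm}(X_{i,m})a_{i,m}$. By Bessel's inequality,

$$|\Psi_m[a_i]|^2\le\frac1{nh^2}\sum_i|a_i|^2. \tag{6.5}$$

Let $R_i\in\mathbb R^n$ have entries $R_{ij}=f(X_j)-f(X_i)-X_{ij}^\top\nabla f(X_i)$. Least squares reproduces affine functions, so the $m$th coordinate of $S_iR_i+S_i\varepsilon$ equals $hP_{\rho,m}\big(\widehat{\nabla f}_m-\nabla f_m\big)(X_i)$. Therefore

$$B_m=\Psi_m[S_iR_i],\qquad\zeta_m=\Psi_m[S_i\varepsilon].$$

(i) If $K_{ij}\ne0$, then $|Z_{ij}|^2\le1/\min_pU_p$. For such pairs, Assumption 4 and (3.1) give

$$|R_{ij}|\le C_g\sum_mv_m^*h^2P_{\rho,m}^2Z_{ij,m}^2\le \frac{C_gh^2\rho^2}{\min_pU_p}=:\bar R .$$

Summing (6.4) over $i$ yields

$$\sum_i|S_iR_i|^2\le n\Lambda\bar R^2,\qquad\sum_i|S_iy|^2\le\Lambda|y|^2. \tag{6.6}$$

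By (6.5), the first inequality gives the bound on $B_m$. The second gives $\zeta_{lm}^2\le\Lambda|\varepsilon|^2/(nh^2)$ for every $\varepsilon\in\mathbb R^n$. So the coefficient vector of the linear form $\zeta_{lm}$ has squared length at most $\Lambda/(nh^2)$, which is the variance bound.

(ii) The value of $\Lambda$ and the smoothness follow from Assumptions 5 and 1. Differentiating the normal equations $\sum_jK_{ij}\bar Z_{ij}(y_j-\bar Z_{ij}^\top S_iy)=0$ gives

$$\mathcal V_i\,\partial_pS_iy=\sum_jK'_{ij}Z_{ij,p}^2\,\bar Z_{ij}\big(y_j-\bar Z_{ij}^\top S_iy\big).$$

In every nonzero term $|Z_{ij}|^2\le2$, and so $|\bar Z_{ij}|\le2$. With $w_{ij}=|K'_{ij}|/N_i$, it follows that

$$|\partial_pS_iy|\le4C_V\Big(\sum_jw_{ij}|y_j|+2C_{K'}|S_iy|\Big).$$

The row and column sums of $(w_{ij})$ are at most $C_{K'}$. By Cauchy–Schwarz (Schur's test),

$$\sum_i\Big(\sum_jw_{ij}|y_j|\Big)^2\le C_{K'}\sum_{i,j}w_{ij}y_j^2\le C_{K'}^2|y|^2.$$

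Together with (6.6), this gives $\sum_i|\partial_pS_iy|^2\le\Lambda_1|y|^2$. Since $\partial_p\zeta_m=\Psi_m[\partial_pS_i\varepsilon]$, the variance bound follows as in (i). □

**Lemma 6.2.** *(i) Let $\xi\in\mathbb R^q$ have centred normal coordinates of variance at most $\kappa^2$, where $\kappa>0$. Then*

$$\boldsymbol E\exp\frac{|\xi|^2}{4q\kappa^2}\le\sqrt2,\qquad \boldsymbol P\big(|\xi|>\kappa z_n\sqrt{2q}\big)\le\frac1{nd}.$$

*(ii) Let $F(U)\in\mathbb R^q$ be linear in $\varepsilon$, with coefficients that are $C^1$ in $U\in Q(r)$. Suppose that every $\partial_pF_l(U)$ has variance at most $\kappa^2$. Then, with probability at least $1-1/n$,*

$$\sup_{U\in Q(r)}|F(U)-F(\mathbf 1)|\le8dr\kappa\sqrt{q(d+\log2n)}.$$

*Proof.* (i) By convexity, the expectation is at most $q^{-1}\sum_l\boldsymbol Ee^{\xi_l^2/(4\kappa^2)}\le\sqrt2$. Markov's inequality then bounds the probability by $\sqrt2e^{-z_n^2/2}\le1/(nd)$.

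(ii) Put $\Gamma(U)=(4dq\kappa^2)^{-1}\sum_{p,l}(\partial_pF_l(U))^2$. Let $\langle\cdot\rangle$ denote the average over a point $W$ uniform on $Q(r)$, with $\varepsilon$ held fixed. By (i) and Fubini's theorem, $\boldsymbol E\langle e^{\Gamma(W)}\rangle\le\sqrt2$. So $\langle e^{\Gamma(W)}\rangle\le2n$ with probability at least $1-1/n$. On this event the rest of the argument is deterministic.

Take any $U\in Q(r)$ and $0<t\le1$. The point $W_t=U+t(W-U)$ is uniform on a subcube of $Q(r)$ of relative volume $t^d$. By Jensen's inequality,

$$\langle\Gamma(W_t)\rangle\le\log\langle e^{\Gamma(W_t)}\rangle\le\log(2nt^{-d}).$$

Integrate the derivative of $F$ along the segment from $U$ to $W$, and use $|W-U|^2\le4dr^2$ and Cauchy–Schwarz. This gives

$$|F(U)-\langle F(W)\rangle|^2\le4dr^2\cdot4dq\kappa^2\int_0^1\langle\Gamma(W_t)\rangle\,dt\le16d^2r^2q\kappa^2(d+\log2n).$$

The same bound holds at $U=\mathbf 1$, and the triangle inequality finishes the proof. □

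Proposition 6.1 now follows from the variance bounds of Lemma 6.1. Lemma 6.2(i), applied to each of the $d$ vectors $\zeta_m(\mathbf 1)$, gives (6.1) outside an event of probability at most $1/n$.

Next apply Lemma 6.2(ii) to $F=(\zeta_1,\dots,\zeta_d)$, with $q=dL$ and $\kappa^2=\sigma^2\Lambda_1/(nh^2)$. Outside a second event of probability at most $1/n$, all the differences $|\zeta_m(U)-\zeta_m(\mathbf 1)|$ are at most a constant times $rs/h$. Adding $|B_m(U)|\le2C_g\sqrt{C_VC_K}\,h\rho^2$ gives (6.2).

Finally, (6.3) follows from (6.1) and (6.2), because $r\le1$ and $z_n^2/\log n$ is bounded in terms of $d$. □

### 6.3 Proof of Proposition 3.1

The first step uses the nonrandom vector $U$ with $U_m=1/(1+v_m^*)\le1$. Since $K$ is nonincreasing, $\mathcal V_i(U)-\mathcal V_i(\mathbf 1)$ is positive semidefinite. So $\mathcal V_i(U)$ is invertible and $\|\mathcal V_i(U)^{-1}\|\le C_V/N_i(\mathbf 1)$. Also $K_{ij}(U)\le1$, and $K_{ij}(U)=0$ unless $Z_{ij}$ lies in the ball $\{|z|^2\le1+\bar v\}$.

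Divide this ball into $q_0=q_0(d,K,\bar v)$ cells, so small that $K(|z-z'|^2)\ge1/2$ whenever $z$ and $z'$ share a cell. Fix $j$, and suppose that a cell contains $Z_{ij}$ for exactly $\nu$ indices $i$. Since $Z_{ii'}=Z_{ij}-Z_{i'j}$, each of these indices has $N_i(\mathbf 1)\ge\nu/2$. The cell therefore contributes at most $2C_V$ to $\sum_i\|\mathcal V_i(U)^{-1}\|K_{ij}(U)$.

Thus Lemma 6.1(i) applies with $\Lambda=2q_0C_V$ and $\rho_1=1$. It bounds each $|B_m(U)|$ by a constant times $h_1$. With probability at least $1-1/n$, Lemma 6.2(i) bounds every $|\zeta_m(U)|$ by a constant times $s/h_1$. □

### 6.4 Proof of Theorem 3.1

**The radii.** Define the nonrandom numbers

$$e_1=C_*(h_1+s/h_1),\qquad e_k=C_2(h_k\rho_k^2+s/h_k)\quad(k\ge2),\qquad r_{k+1}=3e_k/\rho_{k+1}.$$

The products $x_k=h_k\rho_k$ form a geometric sequence. So for $k\le k_n$ they lie between $x_1=h_1$ and $x_{k_n}\in[s^{2/3},H^2s^{2/3}]$. Hence

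$$r_{k+1}\le3H(C_*\vee C_2)\Big(x_k+\frac s{x_k}\Big)\le3H(C_*\vee C_2)\Big(h_1+\frac s{h_1}+H^2s^{2/3}+s^{1/3}\Big).$$

Condition (3.2) implies $s=h_1\cdot(s/h_1)\le c_0^2$. Choose $c_0$ so small that the right-hand side above is at most $\alpha$ and $s^{2/3}\le H^{-2}$. Then $r_2,\dots,r_{k_n}\le\alpha$ and $k_n\ge3$.

**The event.** Let $A$ be the intersection of the event of Proposition 3.1 with the events of Proposition 6.1 for $k=2,\dots,k_n$ and $r=r_k$. Then $\boldsymbol P(A)\ge1-(2k_n-1)/n$.

**The induction.** For any vectors $a$ and $b$,

$$\big||a|^2-|b|^2\big|\le|a-b|^2+2|a-b|\,|b|. \tag{6.7}$$

Capping at $T\ge v_m^*$ cannot increase the distance to $v^*_m$. So, for every $t>0$ and $e\ge0$,

$$P_{t,m}|\widehat\beta_m^{(k)}-\beta_m^*|\le e\quad\Longrightarrow\quad P^2_{t,m}|\widehat v_m^{(k)}-v_m^*|\le e^2+2eP_{t,m}\sqrt{v_m^*}. \tag{6.8}$$

I claim that, on $A$, $P_{\rho_k,m}|\widehat\beta^{(k)}_m-\beta_m^*|\le e_k$ for all $m$ and all $k\le k_n$. For $k=1$ this is Proposition 3.1.

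Suppose that the claim holds for some $k<k_n$, and put $t=\rho_{k+1}$. Since $P_{t,m}\le P_{\rho_k,m}$, implication (6.8) applies with $e=e_k$. By (3.1) and $e_k/t\le1$, the vector $U^{(k+1)}$ describing the next bandwidth satisfies

$$|U^{(k+1)}_m-1|=\frac{P_{t,m}^2|\widehat v_m^{(k)}-v_m^*|}{t^2}\le\frac{e_k^2}{t^2}+\frac{2e_k}t\le r_{k+1}.$$

Thus $U^{(k+1)}\in Q(r_{k+1})$, and step $k+1$ is well defined. On $A$, inequality (6.3) holds at every point of this cube, including the random point $U^{(k+1)}$. This proves the claim for $k+1$.

**The last step.** Since $k_n-1\ge2$, $s\le1$ and $x_{k_n-1}\in[H^{-1}s^{2/3},H^3s^{2/3}]$,

$$r_{k_n}\le3HC_2\big(H^3s^{2/3}+Hs^{1/3}\big)\le6H^4C_2\,s^{1/3}.$$

Put $\xi_m^*=\sqrt n\,\zeta_m(\mathbf 1)=\sqrt n\,\Psi_m[S_i(\mathbf 1)\varepsilon]$, computed at step $k_n$. This vector has the stated form. Its variance bound follows from Lemma 6.1 and $h_{k_n}\ge1$. On $A$, inequality (6.2) at $U^{(k_n)}$ bounds the left side of (3.3) by

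$$C_1\big(H^3s^{4/3}+r_{k_n}s\big)\le C_1\big(H^3+6H^4C_2\big)s^{4/3}.$$

This is (3.3) with $C=C_1(H^3+6H^4C_2)$.

Adding (6.1) and using $C_V\ge1$ gives (3.4), and (6.8) then gives (3.5). For $m\notin\mathcal J$ one has $\beta^*_m=0$ and $P_{\rho,m}=1$. So (3.6) follows from (3.3), (3.4) and (6.7) with $a=n^{-1/2}\xi_m^*$ and $b=\widehat\beta_m$. □

### 6.5 Proof of Corollary 4.1

The bound for $m\notin\mathcal J$ follows from (3.6). For $m\in\mathcal J$, use (3.4) and $P_{\rho,m}^{-1}\le1+\sqrt{v_m^*}/\rho$ to get

$$|\widehat\beta_m|\ge(1-u)\sqrt{v_m^*}-\delta_n>\lambda\delta_n.$$

Also $T\ge v_m^*>\lambda^2\delta_n^2$, so $\widehat v_m>\lambda^2\delta_n^2$.

SSV assume $\sqrt{v_m^*}>\lambda s_\lambda\delta_n$, where $s_\lambda=\big(1+\sqrt{1+(\lambda^2+1)c}\big)/c$ and $c=1-2u-u^2>0$. Since $c\le(1-u)^2$, one has $s_\lambda\ge1/c+\lambda/\sqrt c\ge(1+\lambda)/(1-u)$. Their hypothesis therefore implies the one used here. □

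### 6.6 Proof of Corollary 4.2

Section 6.2 uses only the orthonormality of the system defining $\Psi_m$. Keep $v_m^*$ and all bandwidths unchanged, and replace that system by the single function $1$. For $m\notin\mathcal J$, the target in (2.2) becomes $\theta_m$ and its estimator becomes $\widehat\theta_m$.

Let $\gamma_m^*$ be the corresponding $\sqrt n\,\zeta_m(\mathbf 1)$ at step $k_n$. Inequality (6.2) with $r=r_{k_n}$ gives the claim, exactly as it gave (3.3), after removing from $A$ a further event of probability at most $2/n$. The total excluded probability is at most $(2k_n+1)/n\le3k_n/n$. □
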